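\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Collision-free guidance of one-dimensional formations\\ by sign feedback with logarithmically many bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Persis, Liu and Cao guided $n$ agents on a line into formation using sign information and up to four bits per agent. This paper asks how short a single broadcast message can be made, and at what cost in time. We consider memoryless laws that read the signs of the spacing errors, respect a speed limit and never cause a collision. The slowdown of a law is the worst ratio, outside a null set of initial conditions, between its settling time and the minimum time. Convergence requires exactly $n$ distinct messages, and with $n$ messages the best slowdown is of order $n$. For large $n$ we construct a law with at most $6n$ messages and slowdown $O(n^{2/3})$. We also prove that every law with polynomially many messages has slowdown $\Omega(n^{2/3}/\log n)$, so the exponent $2/3$ is optimal. As in the original problem, bits are counted per instant and sliding modes are allowed.
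\end{abstract}

\section{Introduction}
A roadside station that guides a long platoon has to share one channel among all the vehicles. With this application in mind, De Persis, Liu and Cao \cite{DLC} looked for the least bandwidth with which a one-dimensional formation can be controlled. Their law uses only sign information and sends at most four bits to each of the $n$ agents. For three agents they also located a thin set of initial conditions on which it can fail.

Sign feedback has been used for consensus \cite{Cortes}, for formations of passive agents \cite{JD} and for rigid formations in higher dimensions \cite{Sun}. On a chain, these laws need a number of bits proportional to $n$. Much smaller command sets appear in the control of robots by a common signal \cite{Bretl,Li} and in simplex sliding mode control \cite{BPUZ}, where more than the signs of the errors is available. A small command set costs time, because the average velocity lies in the convex hull of the commands. Known estimates for convex hulls of $N$ points \cite{CP,GKMM} show that the loss is at least of order $\sqrt{n/\log N}$. Hadamard vectors nearly attain this bound when the positions are known exactly.

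We show that the answer is different when only signs are measured, the feedback is memoryless and collisions must be avoided. With the least possible bandwidth, $\log_2 n$ bits in total, the formation is slower than the time-optimal one by a factor of order $n$. For large $n$, three more bits reduce the factor to $O(n^{2/3})$, for all initial conditions outside two hyperplanes. Multiplying the number of bits by any constant then gains at most a further factor of order $\log n$. To our knowledge, neither the construction nor a lower bound beyond the convex hull estimate was known.

Section \ref{se:form} defines the laws and their slowdown. Section \ref{se:an} treats the smallest alphabet, proves the lower bound, and then constructs the fast law and follows its trajectories. Section \ref{se:con} lists the questions that remain.

\section{Problem formulation}\label{se:form}
The agents are kinematic points $x_1<\dots<x_n$ with desired distances $d_i>0$. Put $m=n-1$ and $e_i=x_{i+1}-x_i-d_i$. A \emph{sign law} is a map $u:\{\pm1\}^m\to[-1,1]^n$, applied as $\dot x=u(\mathrm{sgn}\,e)$. Its distinct values are its \emph{messages}. If there are $N$ of them, the guidance system broadcasts an index of $\log_2N$ bits, and each agent looks up its own velocity in a fixed table. The errors obey
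\begin{equation}\label{sys}
\dot e=f(\mathrm{sgn}\,e),\qquad f_i=u_{i+1}-u_i .
\end{equation}
For ordered agents and after normalizing the speeds, the law of \cite{DLC} is a sign law with $2^{n-1}$ messages.

Define the norm
\[
\|e\|=\tfrac12\max_{i\le j}|e_i+\dots+e_j|=\min\{|y|_\infty: y_{i+1}-y_i=e_i\ \text{for all } i\}.
\]
It is the least time in which agents of unit speed can remove the error $e$. The optimal motion can be taken along a straight line, and is then free of collisions. A map $f$ comes from a sign law exactly when $\|f(s)\|\le1$ for all $s$, and the law can be chosen with as many messages as $f$ has values. We therefore work with $f$.

Following \cite{DLC}, we use Krasowskii solutions. These are the absolutely continuous functions for which $\dot e(t)$ is almost everywhere a convex combination, with measurable weights, of the vectors $f(s)$ such that $s_ie_i(t)\ge0$ for all $i$. A reading $s$ of positive weight is \emph{in use}. An entry equal to zero may thus read either $+$ or $-$. Statements about derivatives and weights are meant almost everywhere. We often use that an absolutely continuous function has zero derivative almost everywhere on a level set. In particular:
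\begin{itemize}
\item[(Z)] If no vector in use lowers $e_i$, then none raises it while $e_i=0$. The same holds with raising and lowering exchanged.
\end{itemize}

A law is \emph{convergent} if every solution reaches $e=0$ in finite time and stays there. It is \emph{collision-free} if the inequalities $x_1<\dots<x_n$ persist along every solution.

\begin{lemma}\label{safe}
A sign law is collision-free if and only if
\begin{equation}\label{eq:safe}
s_i=-1\quad\Longrightarrow\quad f_i(s)\ge0 .
\end{equation}
In that case the negative part of each $e_i$ is non-increasing.
\end{lemma}

\textit{Proof:} If (\ref{eq:safe}) fails, start inside the orthant $s$ with $e_i$ sufficiently close to $-d_i$. A collision occurs before any sign changes. If (\ref{eq:safe}) holds, then $\dot e_i\ge0$ whenever $e_i<0$. \hfill$\square$

\medskip
The gains prescribed in Theorem 1 of \cite{DLC} give a law satisfying (\ref{eq:safe}).

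The \emph{slowdown} of a law is the infimum of the numbers $\sigma$ such that, for almost every $e(0)$, all solutions vanish for $t\ge\sigma\|e(0)\|$. System (\ref{sys}) is invariant under a common scaling of $e$ and $t$, so we may let $e(0)$ range over $\R^m$. Let $\sigma(n,N)$ be the infimum of the slowdowns of convergent collision-free sign laws with at most $N$ messages.

The \emph{surplus} of a set of entries is the sum of their positive parts, and its \emph{deficit} is the sum of their negative parts. The letter $C$ denotes absolute constants that may change from line to line.

\section{Convergence time analysis}\label{se:an}

\subsection{The smallest alphabet}
We begin with an elementary result. Its lower bounds are classical facts about positive spanning sets \cite{Davis} and simplices.

\begin{proposition}\label{min}
A convergent sign law has at least $n$ messages, and $n-1\le\sigma(n,n)\le6(n-1)$.
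\end{proposition}

\textit{Proof:} The values of $f$ must positively span $\R^m$, which takes $m+1=n$ vectors. If there are exactly $n$, they are the vertices of a simplex $P$ with $0$ in its interior. Slowdown $\sigma$ forces $\sigma P$ to contain the unit ball, so $-v/\sigma\in P$ for every vertex $v$. Choose $v$ at which the barycentric coordinate $\pi$ of $0$ is at most $1/n$. The same coordinate of $-v/\sigma$ is $\pi-(1-\pi)/\sigma\ge0$, whence $\sigma\ge n-1$.

For the upper bound, lower at unit rate the first entry that reads $+$. If there is none, raise all entries at rate $1/m$. By (Z), the surplus falls at unit rate until it vanishes, which takes time at most $2m\|e(0)\|$. From then on $e\le0$. If the raising message has weight $\lambda$, each lowering message has weight at most $\lambda/m$, since it acts on an entry at zero. Hence $\lambda\ge1/2$, and the negative entries vanish within a further time $4m\|e(0)\|$. \hfill$\square$

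\subsection{A lower bound for larger alphabets}
\begin{theorem}\label{lower}
There are absolute constants $c_0,\nu_0>0$ with the following property. Let $N\ge n$ and $\nu=(n-1)/\ln N\ge\nu_0$. For every collision-free sign law with at most $N$ messages, there is a nonempty open set of initial errors from which no solution reaches $0$ before time
\[
c_0\,\frac{\nu^{2/3}}{(\ln\nu)^{1/3}}\,\|e(0)\| .
\]
\end{theorem}

The obstruction is that a message can shorten many gaps only when none of them is too short. Preparing such a set of gaps takes surplus, and surplus placed at random can be collected only slowly. Two lemmas make this precise.

Let $\ell=\ln N$ and let $V$ be the set of values of $f$. Each $v\in V$ satisfies $|v_i|\le2$ and $|\sum_iv_i|\le2$. Put $S(v)=\{i:v_i<0\}$. For a list $\omega=(v^1,\dots,v^r)$ of distinct elements of $V$, $r\ge0$, let $U_p=S(v^1)\cup\dots\cup S(v^p)$, with $U_0=\emptyset$. The \emph{test sets} of $\omega$ are $\{1,\dots,m\}$ and the sets $U_r\setminus U_p$, $0\le p<r$. Let $D_\omega\supseteq V$ consist of the vectors obtained from elements of $V$ by setting to zero the entries in some $U_p$. We write $|\cdot|_{1,W}$ and $|\cdot|_{2,W}$ for the usual norms of the restriction to $W$.

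\begin{lemma}\label{random}
There is $\xi\in\{\pm1\}^m$ with $\|\xi\|\le1$ such that, for every list $\omega$ of length $r$ and each of its test sets $W$:
\begin{itemize}
\item[(a)] $\sum_{i\in W}\xi_i\le4\sqrt{(r+1)\ell|W|}$.
\item[(b)] Let $e'=\xi+\sum_{a\in D_\omega}\mu_aa$, where $\mu_a\ge0$ and $\sum\mu_a\le T$. If $\theta\ge\ell$ and every $a$ with $\mu_a>0$ has at most $\theta$ negative entries in $W$, then
\[
|W|\le C_1\bigl(|e'|_{1,W}+T\sqrt{\ell\theta}+(r+1)\ell\bigr),
\]
with an absolute constant $C_1\ge1$.
\end{itemize}
\end{lemma}

\textit{Proof:} Take independent uniform signs for the odd entries, and put $\xi_{2i}=-\xi_{2i-1}$. Then $\|\xi\|\le1$. We use the bounded differences inequality \cite{McD}: if changing the $i$th of several independent variables changes a function by at most $\delta_i$, then a deviation $t$ from its mean in a given direction has probability at most $\exp(-2t^2/\sum\delta_i^2)$. In particular,
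\begin{equation}\label{hoef}
\Pr\{\langle\xi,a\rangle>t|a|_2\}\le \exp(-t^2/4).
\end{equation}
For fixed $\omega$ and $W\ne\emptyset$, (a) therefore fails with probability at most $N^{-4(r+1)}$. Next let
\[
\Psi(\xi)=\inf_{\mu\ge0}\Bigl\{\bigl|\xi+\textstyle\sum\mu_aa\bigr|_{1,W}+4\sqrt\ell\,\sum\mu_a|a|_{2,W}\Bigr\}.
\]
Since $|D_\omega|\le N^3$, (\ref{hoef}) shows that with probability at least $1-1/N$ all $a\in D_\omega$ satisfy $\sum_W\xi_ia_i\ge-4\sqrt\ell\,|a|_{2,W}$. On this event, bounding the first norm below by the inner product with $\xi$ on $W$ gives $\Psi\ge|W|$. So the mean of $\Psi$ is at least $|W|-1$. The function $\Psi$ is $1$-Lipschitz for $|\cdot|_{1,W}$, so that $\sum\delta_i^2\le8|W|$. Hence
\begin{equation}\label{psi}
\Psi(\xi)\ge|W|-1-4\sqrt{(r+1)\ell|W|}
\end{equation}
except with probability $N^{-4(r+1)}$. As $\sum_{r\ge0}2(r+1)N^rN^{-4(r+1)}<1$, some $\xi$ satisfies (a) and (\ref{psi}) for all $\omega$ and $W$.

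In the setting of (b), put $X=|e'|_{1,W}$. Each $a$ of positive weight satisfies $|a|_{2,W}^2\le2|a|_{1,W}\le2\sum_Wa_i+8\theta$. Thus $\sum\mu_a|a|_{2,W}^2\le2X+2|W|+8T\theta$. By (\ref{psi}) and the Cauchy--Schwarz inequality,
\[
|W|\le X+4\sqrt{\ell T(2X+2|W|+8T\theta)}+1+4\sqrt{(r+1)\ell|W|}.
\]
The arithmetic-geometric mean inequality and $\ell T\le T\sqrt{\ell\theta}$ give (b). \hfill$\square$

\medskip
Fix a solution from $\xi$ that reaches $0$ at a time $T'$, and put $T=\max(T',\sqrt\nu)$. Call $v\in V$ \emph{enabled} at time $t$ if $e_i(t)\ge0$ for all $i\in S(v)$. By Lemma \ref{safe}, only enabled vectors are in use, and an enabled vector remains enabled.

\begin{lemma}\label{surplus}
There is an absolute constant $C_2\ge1$ such that, if $\nu$ is large and $v$ is enabled at $t\le T'$, then
\[
\sum_{i\in S(v)}e_i(t)\le M:=C_2T\ell\ln\nu .
\]
\end{lemma}

\textit{Proof:} Let $K\ge8C_1$ be a constant to be chosen. The constants $C$ below do not depend on it. Put $\theta_j=4^{-j}m$, and let $J\le\ln\nu$ be the last index with $\theta_J\ge K\ell$.

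We build a list in rounds. Round $0$ puts in $v$. Round $j=1,\dots,J$ appends, for as long as possible, vectors enabled at $t$ whose sets $S(\cdot)$ contain more than $\theta_j$ new indices. Let $W_j$ be the set of indices added in round $j$, and let $\rho_j-1$ be the length of the list after that round. Put $U=\bigcup_jW_j$ and $X=\sum_Ue_i(t)$. Since $e(t)\ge0$ on $U$, it suffices to bound $X$.

An enabled vector has at most $4\theta_j$ negative entries in $W_j$. Lemma \ref{random}(b) gives
\[
|W_j|\le2C_1(B_j+\ell\rho_j),\qquad B_j=X+T\sqrt{\ell\theta_j}.
\]
The ratios $B_j/\theta_j$ are at least $T/\sqrt\nu\ge1$, and they at least double with $j$. Therefore
\[
\rho_j\le2+\sum_{i=1}^j\frac{|W_i|}{\theta_i}\le2+4C_1\frac{B_j}{\theta_j}+\frac{4C_1}{K}\rho_j .
\]
It follows that $\rho_j\le CB_j/\theta_j$ and $|W_j|\le CB_j$. By Lemma \ref{random}(a),
\[
\sum_{i\in W_j}\xi_i\le CB_j\sqrt{\ell/\theta_j}=C\bigl(X\sqrt{\ell/\theta_j}+T\ell\bigr).
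\]
An enabled vector has at most $\theta_J<4K\ell$ negative entries outside $U$, so its entries in $U$ add up to at most $2+8K\ell$. Summing over $j$, we obtain
\[
X\le 2CX/\sqrt K+C(J+1)T\ell+(2+8K\ell)T .
\]
Choosing $K\ge16C^2$ proves the lemma. \hfill$\square$

\medskip
\textit{Proof of Theorem \ref{lower}:} Put $\theta=8C_1M$. Scan $V$ in the order in which its elements become enabled, and keep a vector if its set $S(\cdot)$ contains more than $\theta$ indices not covered by the vectors already kept. This gives a list $v^1,\dots,v^r$ with $r\le m/\theta$ and enabling times $t_1\le\dots\le t_r$. Let $t_0=0$ and $t_{r+1}=T'$. A vector in use during $(t_p,t_{p+1})$ was scanned before any further vector was kept, so it has at most $\theta$ negative entries outside $U_p$.

Define $e'_i=e_i(t_p)$ for $i\in U_p\setminus U_{p-1}$, and $e'_i=e_i(T')=0$ for $i\notin U_r$. Then $e'$ is obtained from $\xi$ by integrating $\dot e$ with the entries in $U_p$ set to zero during $(t_p,t_{p+1})$. So Lemma \ref{random}(b) applies with $W=\{1,\dots,m\}$. Lemma \ref{surplus} gives $|e'|_1\le rM$. Since $M\ge\ell$,
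\[
m\le C_1\bigl(2rM+\ell+T\sqrt{\ell\theta}\bigr)\le m/2+C_1T\sqrt{\ell\theta}
\]
for large $\nu$. Squaring yields $\nu^2\le CT^3\ln\nu$. For large $\nu$ this excludes $T=\sqrt\nu$, so it is a lower bound on $T'$.

Solutions are uniformly Lipschitz, and a uniform limit of solutions is a solution \cite{Fil}. Hence the initial errors from which some solution reaches $0$ within a given time form a closed set. After decreasing $c_0$, the bound thus holds in a neighborhood of $\xi$. \hfill$\square$

\subsection{A law that attains the exponent}
\begin{theorem}\label{upper}
For all sufficiently large $n$ there is a convergent collision-free sign law with at most $6n$ messages such that, whenever $e_2(0)\ne0$ and $e_1(0)\ne e_2(0)$, every solution vanishes for $t\ge Cn^{2/3}\|e(0)\|$.
\end{theorem}

Together, Theorems \ref{lower} and \ref{upper} show that for each $p>1$ there is $c_p>0$ such that, for large $n$,
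\[
c_p\,\frac{n^{2/3}}{\ln n}\le\sigma(n,N)\le Cn^{2/3}\qquad\text{whenever } 6n\le N\le n^p .
\]

The law divides the formation into $k$ segments and places a surplus at the start of each, which takes time of order $k$. It then sweeps these surpluses through all segments at once, filling the short gaps on the way. With Hadamard vectors as messages, advancing by one gap takes time of order $\sqrt k$. The total $k+n/\sqrt k$ is least for $k$ of order $n^{2/3}$.

Since the law has no memory, some spacing errors serve as its registers, and their initial values are arbitrary. Three of them form a clock, modeled on the spiral paths of reflected processes in an octant (see \cite{BDH}). Others select the Hadamard vector by accumulated error, as in sigma-delta modulation and herding \cite{Welling}.

\medskip\noindent\textit{Layout.}
Let $k$ be the power of $4$ with $m^{2/3}\le k<4m^{2/3}$. Let $H$ consist of the columns of the $k\times k$ Kronecker power of $\one\one^T-2I_4$ and their negatives. These columns are orthogonal, have entries $\pm1$, and have sum $\sqrt k$. Let $L$ be the largest integer with $3+k(L+1)+L+3k\le m$. For large $n$ we have $1\le L\le\sqrt k$.

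Write $e=(c,z)$, where $c\in\R^3$ is the \emph{clock}. The first $k(L+1)$ entries of $z$ form a \emph{grid} with columns $0,\dots,L$ and $k$ rows of consecutive entries. The other entries are \emph{auxiliary}: timers $\tau_0,\dots,\tau_{L-1}$, registers $q_1,\dots,q_k$ and $w_h$ ($h\in H$), and at most $k$ spare entries. There are at most $5k$ auxiliary entries. The word ``first'' refers to a fixed order of $z$ that lists the auxiliary entries and then the columns $L,L-1,\dots,0$.

\medskip\noindent\textit{Routines.}
Each of three routines assigns a value of $\dot z$ to a reading of $z$. Entries not mentioned stay still.
\begin{itemize}
\item[R1.] If some entry reads $+$, lower the first such entry at rate $1$. The routine is then \emph{busy}. Otherwise raise all entries of $z$ at rate $1/(16m)$.
\item[R2.] If some entry reads $-$, raise the first such entry at rate $1/12$. The routine is then \emph{busy}. If that entry is in the grid, also \emph{charge}: raise every timer at rate $1/(12\sqrt k)$ and every entry of column $0$ at rate $1/(12k)$.
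\item[R3.] If some timer reads $+$, take the least $l$ for which $\tau_l$ does, lower $\tau_l$ at rate $1$, and execute step $l$.
\end{itemize}
In \emph{step $l$}, let $a,b\in\R^k$ be columns $l$ and $l+1$. To \emph{transfer} $v$ means to set $\dot a=-v$ and $\dot b=v$. Put $\eta=1/(3k)$, and use the earliest rule that applies, with the first eligible $j$ or $h$.
\begin{itemize}
\item[S1.] Some $b_j$ reads $-$: transfer $\one$ if all of $a$ reads $+$, and nothing otherwise.
\item[S2.] Some $a_j$ reads $-$: transfer $-1$ in row $j$ only, and set $\dot q_j=\eta$.
\item[S3.] Some $w_h$ reads $-$: transfer $h$, and set $\dot w_{h'}=\eta(1+\langle h',h\rangle/k)$ for all $h'\in H$.
\item[S4.] Some $q_j$ reads $-$: set $\dot q_j=\eta$, and $\dot w_h=-\eta h_j/\sqrt k$ for all $h\in H$.
\item[S5.] Otherwise: set $\dot q=-\eta\one/k$ and $\dot w=-\eta\one$.
\end{itemize}
In each rule $|\dot q|_1+|\dot w|_1\le1$. Since R3 also lowers a nonnegative timer at unit rate, it increases neither $\sum z_i$ nor the auxiliary surplus. No routine increases $\sum z_i$ at a rate above $1/4$.

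\medskip\noindent\textit{The law.}
The \emph{gain} $g$ of a routine is $8$ when it is busy and $1/2$ otherwise. Routine R3 is never busy. If $c$ reads $(+,+,+)$, set $\dot c=-\one$ and $\dot z=0$. Otherwise take the least $i$ for which $c_i$ reads $-$, run R$i$, and set
\[
\dot c_i=1,\qquad\dot c_{i+1}=0,\qquad\dot c_{i-1}=1+g\qquad(\text{indices modulo }3).
\]
Only entries that read $+$ are ever lowered, so (\ref{eq:safe}) holds. The number of messages is at most $2m+L(4k+3)\le6m$. A sum of consecutive entries of $f(s)$ receives at most $10$ in absolute value from the clock, $2$ from the grid and $2$ from the auxiliary entries. Thus $f/7$ respects the speed limit. We analyze $f$, as the division only rescales time.

\subsection{Trajectory based analysis}
Three lemmas lead to Theorem \ref{upper}. Let $\lambda_0$ be the weight of the clock reading $(+,+,+)$, and let $\lambda_i$ and $g_i$ be the weight and the mean gain of R$i$. Then
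\begin{equation}\label{clock}
\dot c_i=-\lambda_0+\lambda_i+(1+g_{i+1})\lambda_{i+1},\qquad i=1,2,3,
\end{equation}
where the routines are indexed cyclically by $1,2,3$. The set $\{\min c=0\}$ is invariant, by Lemma \ref{safe} and because $\min c$ decreases when it is positive.

\begin{lemma}\label{phases}
Suppose that $\min c=0$ and $c\ne0$, and let $i$ be the unique index with $c_i=0<c_{i+1}$. Until $c_{i+1}$ vanishes,
\[
\lambda_0=\lambda_i=\tfrac12,\qquad\dot c_i=0,\qquad\dot c_{i+1}=-\tfrac12,\qquad\dot c_{i-1}=\tfrac12g_i .
\]
\end{lemma}

\textit{Proof:} Since $c_{i+1}>0$, we have $\lambda_{i+1}=0$ and $\dot c_i=\lambda_i-\lambda_0$. This is nonpositive when $c_i>0$, so $c_i$ stays at zero and $\lambda_i=\lambda_0$. Then $\dot c_{i-1}=\lambda_{i-1}+g_i\lambda_i>0$. So $c_{i-1}$ is positive at once, and the routine preceding R$i$ has weight zero. \hfill$\square$

\medskip
We call such an interval a \emph{phase} of R$i$. It is followed by a phase of the next routine. During phases we count time in units of two, so that $z$ is driven by one routine with total weight one. The integral of the gain over a complete phase is then the length of the next phase.

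\begin{lemma}\label{step}
Let $E>0$. Suppose that step $l$ runs alone for a time of at least $9\sqrt kE$, starting from $q=0$, $w=0$, $a\ge2E\one$ and $b\ge-E\one$. Then $q$ and $w$ stay at zero, and each row $j$ transfers at least $\min(a_j(0),3E)$.
\end{lemma}

\textit{Proof:} By Lemma \ref{safe}, $a,q,w\ge0$. Denote the weights of S2, S3, S4 and S5 by $Y_j$, $Z_h$, $y_j$ and $\lambda$. Let $\kappa$ be the weight of the transfer $\one$ in S1, and put $Z=\sum_hZ_h$. Then
\[
\dot q_j/\eta=Y_j+y_j-\lambda/k,\qquad
\dot w_h/\eta=Z-\lambda+Z_h-Z_{-h}-\langle h,y\rangle/\sqrt k .
\]
If $y_j>0$, then $q_j=0$ and $\dot q_j=0$. Hence $0\le y_j\le\lambda/k$.

The mean $\bar w=(w_h+w_{-h})/2$ does not depend on $h$, and its derivative is $\eta(Z-\lambda)$. Suppose that $\bar w>0$ and $Z>\lambda$. If $Z_h>0$, then $w_h=0<w_{-h}$, so $\dot w_h=0$ and $Z_{-h}=0$. This gives $Z_h<\langle h,y\rangle/\sqrt k$. The vectors $h/\sqrt k$ with $Z_h>0$ are orthonormal, and therefore $Z\le\sqrt k\,|y|_2\le\lambda$, a contradiction. Thus $\bar w$ cannot leave zero, and $w\equiv0$.

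It follows that $Z=\lambda$ and $Z_h-Z_{-h}=\langle h,y\rangle/\sqrt k$, so that $\sum_hZ_hh=\sqrt k\,y$. Row $j$ transfers at the rate
\[
v_j=\kappa+\sqrt k\,y_j-Y_j .
\]
This rate is nonnegative, since $Y_j=0$ when $a_j>0$ and $v_j=0$ when $a_j=0$.

Until some entry of $a$ vanishes, neither S2 nor the second case of S1 is in use. Then $q$ cannot leave zero, $y_j=\lambda/k$, and all rows transfer at the same rate. When an entry of $a$ first vanishes, each row has therefore transferred at least $2E$. From then on $b>0$, and S1 is not in use. In this later period $q_j>0$ implies $y_j=0$, and then $Y_j=0$ because $v_j\ge0$. So $q\equiv0$ throughout.

We conclude that $Y_j+y_j=\lambda/k$, and the weights add up to $\kappa+3\lambda=1$. A row with $a_j>0$ transfers at the rate $\kappa+\lambda/\sqrt k\ge1/(3\sqrt k)$, which proves the claim. \hfill$\square$

\begin{lemma}\label{run}
If $\min c=0$ and $c\ne0$ at time $t_0$, then the solution reaches $e=0$ within a further time $Ck\|e(t_0)\|$.
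\end{lemma}

\textit{Proof:} Within a time $C\|e(t_0)\|$ a complete phase of R1 begins. Count time from that moment, and put $E=2\|e(0)\|\le C\|e(t_0)\|$. Initially, $E$ bounds the absolute value of every sum of consecutive entries, and hence the length of the first phase. All entries remain at least $-E$.

A \emph{cycle} consists of phases of R1, R2 and R3. Let $\beta_i$ be the length of the R2 phase of cycle $i$. As long as $z$ has a negative entry, R2 is busy. The next two phases then have lengths $8\beta_i$ and $4\beta_i$, and
\[
2\beta_i\le\beta_{i+1}\le32\beta_i .
\]
We first show that $z\ge0$ after a time $O(kE)$. We may assume that a negative entry survives to the end $t_*$ of the first cycle $i$ with $\beta_{i-1}\ge100kE$. Both $\beta_i$ and $t_*$ are $O(kE)$.

(i) \emph{Cycle $i$ resets the registers.} The auxiliary surplus grows only by charging. At the start of the cycle it is at most $5kE+\beta_{i-1}/6$. By (Z), R1 removes it at unit rate, and this phase has length $4\beta_{i-1}$. So all auxiliary entries are nonpositive when R2 begins. That routine brings them exactly to zero within a time $60kE$, without charging. By (Z), it then charges for the rest of the phase, which lasts at least $140kE$.

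When R3 begins, $q=0$ and $w=0$. The timers have a common value of at least $9\sqrt kE$, and each entry of column $0$ has gained at least $3E$ during R2. The timers add up to less than the length $8\beta_i$ of the phase. By (Z), steps $0,\dots,L-1$ therefore run one after another, each for a time of at least $9\sqrt kE$.

(ii) \emph{The sweep fills the columns that R1 has not reached.} Let $l^*$ be the least column in which R1 has lowered an entry on a set of times of positive measure before $t_*$. Put $l^*=L+1$ if there is none. We claim that up to time $t_*$, every sum of consecutive entries of one row, within the columns below $l^*$, is at least $-E$.

We use induction on the number of terms, the empty sum being zero. Such a sum can decrease only through a transfer that lowers one of its end entries. That entry is then nonnegative, so the sum is at least a shorter one. Thus the sum cannot decrease while it is below $-E$, and the claim follows.

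Fix a row, and let $\zeta_0,\dots,\zeta_L$ be its entries when R3 begins in cycle $i$. By the claim and (i), $\zeta_0+\dots+\zeta_l\ge2E$ for $l<l^*$. Let $p_l$ be the entry in column $l$ after the first $l$ steps. If Lemma \ref{step} applies to step $l$, then $p_{l+1}\ge\min(p_l,3E)+\zeta_{l+1}$. Induction on $l$, for all rows together, gives
\[
p_l\ge\min\Bigl\{\zeta_0+\dots+\zeta_l,\ \min_{1\le l'\le l}(3E+\zeta_{l'}+\dots+\zeta_l)\Bigr\}\ge2E\qquad(l<l^*).
\]
So the columns below $l^*$ become nonnegative, and they remain so.

(iii) \emph{The other columns have a small deficit.} Let $l^*\le L$. The deficit of column $l^*$ is at most $kE$. At a time when R1 lowers an entry of that column, all higher columns are nonpositive, so their deficit is minus their sum. This sum was initially at least $-kE$, and R1 has removed at most $t_*$ from it. The only other loss is through step $l^*$, at a rate of at most $\sqrt k$, because $|\sum_jh_j|=\sqrt k$. The timer of that step limits its total running time to $E+t_*/(12\sqrt k)$. Hence the deficit of $z$ at time $t_*$ is $O(kE)$.

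By (Z), R2 reduces a positive deficit at a rate of at least $1/12$. Its later phases have lengths at least $kE$, which grow by a factor of at most $32$ per cycle. So $z\ge0$ after a bounded number of further cycles, at a time $O(kE)$.

(iv) \emph{The surplus and the clock vanish.} Now $z\ge0$ and $\sum z_i=O(kE)$. By (Z), R2 is no longer busy. As long as $z\ne0$, R1 is busy and lowers $\sum z_i$ at unit rate, and the other routines do not raise it. A complete R1 phase of length $\alpha$ is then followed by phases of lengths $8\alpha$, $4\alpha$ and $2\alpha$. Thus $z$ reaches zero at a time $O(kE)$, and stays there while $c\neq0$.

With $z\equiv0$, lowering and raising balance in R1, so R1 is busy with weight at most $1/16$. All mean gains are then at most $31/32$. By Lemma \ref{phases}, $c_1+c_2+c_3$ decreases at a rate of at least $1/32$, and it vanishes at a time $O(kE)$. \hfill$\square$

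\medskip
\textit{Proof of Theorem \ref{upper}:} We first follow the clock to the set $\{\min c=0\}$. If $c(0)\ge0$, it moves along $-\one$ and arrives within a time $2\|e(0)\|$. It arrives at a nonzero point if $c_1(0)\ne c_2(0)$.

If $c(0)$ has a negative entry, then $\lambda_0=0$ and no clock entry decreases until arrival. By (Z), the deficit of $c$ falls at a rate of at least $1$, so arrival takes a time of at most $6\|e(0)\|$. If $c_2(0)>0$, then $c_2>0$ on arrival. If $c_2(0)<0$, only R2 can raise $c_2$ while it is negative. That routine requires $c_1\ge0$ and raises $c_1$, so $c_1>0$ on arrival. Under the hypothesis of the theorem, Lemma \ref{run} thus shows that the solution reaches $0$ by time $Cn^{2/3}\|e(0)\|$.

It remains to prove that the law is convergent. On the set of times where $c=0$, the right-hand sides of (\ref{clock}) vanish. Let $\chi$ be the weight of the busy case of R2. The three equations give $\lambda_0\ge1/4$ and
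\[
\lambda_0\ge9\chi,\qquad\lambda_0\ge\tfrac32\lambda_3,\qquad\lambda_0\le\lambda_3+9\lambda_1 .
\]
So $\lambda_1\ge\lambda_0/27\ge\max(\chi/3,1/108)$. If $\lambda'$ is the weight of the raising case of R1, then
\begin{equation}\label{origin}
\frac{d}{dt}\sum z_i\le-(\lambda_1-\lambda')+\frac{\lambda'}{16}+\frac{\chi}{4}\le-\frac{\lambda_1}{4}+2\lambda' .
\end{equation}
Moreover $\lambda'=0$ whenever $z$ has a positive entry.

A solution starting at $e=0$ keeps $z\ge0$ and $\min c=0$. Where $z\ne0$, the sum $\sum z_i$ does not increase, by (\ref{origin}) if $c=0$ and by part (iv) above if $c\ne0$. Hence $z\equiv0$, and then $c\equiv0$ by (iv). So solutions stay at $0$ once they reach it.

Finally, take any solution after its arrival at $\{\min c=0\}$. If $c\ne0$ at some time, Lemma \ref{run} applies. Otherwise (\ref{origin}) holds at all times. Since the deficit does not increase, the surplus of $z$ falls at a rate of at least $1/432$ while it is positive. After that $z\le0$, so $\sum z_i$ is non-decreasing, and (\ref{origin}) gives $\lambda'\ge\lambda_1/8$. Each negative entry then rises at a rate bounded away from zero, and $z$ vanishes in finite time. \hfill$\square$

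\medskip
Three comments clarify the scope of these results.
\begin{itemize}
\item The lower bound for the initial error $\xi$ uses only that no message shortens a gap that is already too short. It therefore also applies to guidance systems with memory and exact measurements that obey this rule, as long as the agents use fixed tables.
\item The rule is what raises the exponent from $1/2$ to $2/3$. Take a Hadamard matrix of order $k'$ with $n\le k'<2n$. Its signed columns, cut to $n$ entries, contain $[-1,1]^n/\sqrt{k'}$ in their convex hull. A guidance system that knows the positions can share time among them and follow the straight collision-free path with slowdown at most $\sqrt{2n}$.
\item Like the law of \cite{DLC}, the law of Theorem \ref{upper} relies on ideal sliding modes. It also lengthens some gaps well beyond their initial errors. Its purpose is to show that the exponent in Theorem \ref{lower} cannot be raised.
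\end{itemize}

\section{Concluding remarks}\label{se:con}
The sign measurements of \cite{DLC} suffice to guide a one-dimensional formation without collisions through a shared channel of $\log_2n$ bits, and no smaller channel will do for a memoryless law. With between $\log_2n+3$ and $O(\log n)$ bits, the optimal slowdown is $n^{2/3}$ up to a logarithmic factor.

We have not removed that factor, nor shown that Theorem \ref{lower} is nearly attained when the number of bits is a power of $n$. On the two exceptional hyperplanes we have proved only finite-time convergence. Whether some law achieves the bound of Theorem \ref{upper} from every initial condition remains open.

\end{document}
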